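# Optimal Exploration in Multi-Armed Bandits Whose Arms Come and Go

Claude

*Autonomous unpublished manuscript*

## Abstract

We study best-arm identification when arms are inserted and deleted over time, and an arm must be recommended after every update. For a fixed set of $n$ arms, elimination algorithms avoid the factor $\log n$ of a union bound by protecting only the best arm. Under deletions any arm may become the best one, and we ask whether the factor returns. In the fixed budget setting it does not. We give a parameter-free algorithm that makes at most $T$ pulls per update and, after any given update, recommends an $\varepsilon$-suboptimal arm with probability $O(e^{-\Omega(T\varepsilon^2)})$. This holds for all $\varepsilon$ and every update sequence fixed in advance. It depends on neither the number of arms nor the number of updates, and it is optimal up to constants. We also prove that the factor $\log n$ does return in two cases: for gap-dependent bounds at fixed confidence, and when deletions react to the recommendations.

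## 1. Introduction

In the best-arm identification problem, a player samples $n$ stochastic arms and then recommends one, hoping that its expected reward is maximal. Estimating every arm to within $\varepsilon$, with overall confidence $1-\delta$, takes order $\varepsilon^{-2}\log(n/\delta)$ pulls per arm. Karnin, Koren & Somekh (2013) argued that such logarithmic factors matter at the scale of web applications. Their algorithms, Exponential-Gap Elimination and Sequential Halving, avoid the union bound by requiring accurate estimates only of the best arm and of most of its competitors.

In the applications that motivated their work, such as ad selection and content optimization, new items keep arriving and old ones expire. This conflicts with the technique. Elimination discards some good arms by mistake, and one of them may later be the best arm left. It also retains some bad arms by mistake, and these take over once the good arms around them expire. The obvious remedies are to restart after each update, which costs a factor of $n$, or to restore the union bound.

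We show that neither remedy is needed. A player can maintain an $\varepsilon$-best arm with confidence $1-\delta$ using
$$O\big(\varepsilon^{-2}\log(1/\delta)\big)$$
pulls per update, which is the cost of comparing two arms. This is a hard limit at every update, including one that deletes the best of many arms. The algorithm needs neither $\varepsilon$ nor $\delta$, and it has no information about future updates. Two lower bounds delimit the result.

### 1.1. Previous Work

For a fixed set of arms, Median Elimination (Even-Dar et al., 2006) finds an $\varepsilon$-best arm with $O(n\varepsilon^{-2}\log(1/\delta))$ pulls, which is optimal (Mannor & Tsitsiklis, 2004). Zhao et al. (2023) obtained this rate from a parameter-free variant of Sequential Halving. The gap-dependent bound of Karnin et al. (2013) was refined by Chen et al. (2017), and the instance-wise complexity has now been determined up to constants (Aronow et al., 2026; Yao et al., 2026).

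The closest positive results are the streaming algorithms of Assadi & Wang (2020) and Jin et al. (2021). They process arriving arms with very little memory, using $O(\varepsilon^{-2}\log(1/\delta))$ pulls per arm on average, but they do not support deletions. Mortal bandits (Chakrabarti et al., 2008) and sleeping bandits (Kleinberg et al., 2010) allow arms to disappear, but concern cumulative reward. Scarlett et al. (2019) identify the best arms of overlapping groups that are known in advance, and pay for a union bound. With deletions, we know of no earlier bound below $O(\varepsilon^{-2}\log(n/\delta))$ per update.

Some of our ingredients are borrowed. Judging an arm by its accumulated record, so that the best arm withstands any number of challenges, appears in Assadi & Wang (2020) and Li et al. (2025). Letting each update pay for a little maintenance is the principle of global rebuilding (Overmars, 1983). Our lower bounds are related to the simulation arguments and top-$k$ bounds of Simchowitz et al. (2017).

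### 1.2. Overview of Our Approach

An arriving arm is assigned a *level* according to a first estimate. It is then retested from time to time, and it is demoted through a sequence of *stages* when its record falls short. We recommend a random arm from the highest-valued occupied stage. The best arm is unlikely ever to be demoted far, so the difficulty is to keep overestimated arms from dominating that stage.

They can do so in two ways. Many poor arms may arrive, a few of which are lucky. To counter this, each insertion pays for retests at a random higher level. Alternatively, the good arms of a stage may be deleted. To counter this, each deletion pays for retests in its own stage.

One further device is needed, because a stage can also shrink quickly through demotions. We keep an arm that has failed eligible for a short grace period. This yields a deterministic invariant: if the stage we recommend from holds $m$ arms, then a member with $k$ retests arrived within the last $O(2^k m)$ events at its level, with a constant depending on the stage index. The chance that a poor arm lasts through $k$ retests decays faster than $2^{-k}$. Hence the number of poor members is a small multiple of $m$, however many arms have been seen.

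## 2. Background and Statement of Our Results

Each arm $i$ has independent rewards in $[0,1]$ with expectation $p_i$. The set of *live* arms is initially empty. Update $u=1,2,\dots$ either inserts a new arm or deletes a live one. The player sees the update, pulls live arms, and names a live arm $a_u$, the *leader*, if any arm is live. We write $p^\star_u$ for the largest live mean and $n$ for the total number of arms inserted.

Except in Section 5, the sequence is *oblivious*: the updates and reward distributions are fixed in advance, and are unknown to the player. The order of deletions may depend on the means in any way. We consider two settings.

- **Fixed budget**: The player makes at most $T$ pulls after each update, and wants $\Pr[p^\star_u-p_{a_u}\ge\varepsilon]$ to be small for each $u$.
- **Fixed confidence**: The best live arm is always unique. The player is *$\delta$-correct* if, on every such sequence and for each $u$, it names another arm with probability at most $\delta$. The goal is to minimize the total number of pulls.

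For the second setting, the gap of a suboptimal live arm at update $u$ is $p_u^\star-p_i$. The gap of the best arm is its lead over the runner-up, or $1$ if it is alone. Let $\Delta_i$ be the smallest gap of arm $i$ during its life, and let $H=\sum_i\Delta_i^{-2}$.

Table 1 lists our results, which are stated precisely in Theorems 3.1, 4.1 and 5.1.

| Setting | Cost | With a union bound | This paper |
|---|---|---|---|
| Fixed budget | per update | $O(\varepsilon^{-2}\log(n/\delta))$ | $\Theta(\varepsilon^{-2}\log(1/\delta))$ |
| Fixed confidence | total | $O(H\log n)$ | $\Omega(H\log n)$ |
| Fixed budget, reactive deletions | per update | $O(\varepsilon^{-2}\log n)$ | $\Omega(\varepsilon^{-2}\log n)$ |

*Table 1.* Worst-case numbers of pulls. In the last two rows $\delta$ is constant, and in the second row the gaps are at least $n^{-O(1)}$.

## 3. Fixed Budget Setting

Let $T\ge 11$ and $t=\lfloor T/11\rfloor$. A *test* of arm $i$ pulls it $t$ times and returns the average reward multiplied by $\sqrt t/3$. Its expectation is $z_i=p_i\sqrt t/3$. By Hoeffding's inequality, the average $\bar X$ of $k$ tests satisfies, for $d>0$,
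$$\Pr[\bar X\ge z_i+d]\le e^{-18kd^2},\qquad \Pr[\bar X\le z_i-d]\le e^{-18kd^2}. \tag{1}$$
The first test of an arm is its *entry test*, and the others are *retests*.

Our algorithm, SEQUENTIAL DEMOTION, is given in Algorithm 1. For each integer *level* $\lambda\ge0$ it keeps a clock $x_\lambda$ and *stages* $(\lambda,0),(\lambda,1),\dots$. Stage $(\lambda,j)$ has *value* $\lambda-j$. It holds a first-in-first-out queue $B$, a reserve $R$ and a counter $c$, and we call $B\cup R$ its *pool*. Initially all pools are empty, and all clocks and counters are zero. Between updates, each live arm belongs to exactly one pool.

---

**Algorithm 1** SEQUENTIAL DEMOTION

**input** budget $T$ per update

**on insertion** of arm $i$:
- test $i$, and let $\ell_i$ be the result rounded down to an integer
- draw $J_i$ with $\Pr[J_i=h]=2^{-h}$ for $h=1,2,\dots$
- run TICK$(\ell_i)$ with newcomer $i$, then run TICK$(\ell_i+J_i)$

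**on deletion** of arm $i$:
- remove $i$ from its pool, mark that stage, and run TICK$(\ell_i)$

**output** after each update a uniformly random arm from a nonempty pool of largest value

**procedure** TICK$(\lambda)$

1. Increase $x_\lambda$ by one. Mark stage $(\lambda,\nu)$, where $2^\nu$ is the largest power of two dividing $x_\lambda$.
2. *Serve* each marked stage once and unmark it. To serve a stage, decrease $c$ by $2$ and do the following five times. If $B$ is nonempty, remove its front arm and retest it. If the average of all retests of this arm so far is at least the value of the stage, the arm *passes* and joins the back of $B$. Otherwise it *fails* and joins $R$.
3. Append the newcomer, if any, to the queue of $(\lambda,0)$.
4. For $j=0,1,\dots$ in order, if stage $(\lambda,j)$ has $|B|\ge c$, then *reset* it: set $c\leftarrow|B|$ and move all arms of $R$ to the back of the queue of $(\lambda,j+1)$.

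---

Step 4 changes only finitely many stages and makes no pulls.

**Theorem 3.1.** *Algorithm 1 makes at most $T$ pulls per update. For every oblivious sequence, every update $u$ after which some arm is live, and every $\varepsilon>0$,*
$$\Pr\big[p^\star_u-p_{a_u}\ge\varepsilon\big]\le 60\exp\left(-\frac{T\varepsilon^2}{450}\right).$$

In particular, the expected suboptimality of the leader is $O(1/\sqrt T)$ at every update. If the best live arm leads by $\Delta$ at update $u$, it is identified exactly with probability at least $1-60e^{-T\Delta^2/450}$.

The bound is optimal up to constants already at $u=2$. For $\varepsilon\le 1/4$, insert Bernoulli arms of means $1/2$ and $1/2+\varepsilon$ in either order. The two laws $P,Q$ of a history with at most $2T$ pulls have $\mathrm{KL}(P,Q)\le 11T\varepsilon^2$. By the Bretagnolle–Huber inequality, $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ for every event $E$. So any player errs with probability at least $\frac14e^{-11T\varepsilon^2}$ on one of the two orders.

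The proof of Theorem 3.1 uses three lemmas. The first two are deterministic and concern a single level $\lambda$. We number its ticks by its clock, and count the removal of a deleted arm as part of the tick it causes. "At tick $x$" means at the end of that tick. We begin by showing that a small pool cannot hold an arm for long without retesting it.

**Lemma 3.2.** *Suppose that at tick $x$ the pool of $(\lambda,j)$ has $m$ arms. If one of them entered this stage during tick $e$ and has had at most $k$ retests in it, then*
$$x-e+1\le 10\cdot 2^{j+k}m .$$

*Proof.* Let $b(y)$ be the length of the stage's queue at tick $y$, and let $\sigma(y)$ be the number of times the stage has been served by then. The function $\sigma$ grows by at most one per tick. By steps 2 and 4, the counter at any tick $x'$ is
$$c(x')=\max_{0\le y'\le x'}\big\{b(y')-2(\sigma(x')-\sigma(y'))\big\}. \tag{2}$$
Let $y\le x$ be the last tick at which the stage was reset, counting tick $0$ as a reset. Put $M=b(y)$, so that $c(x)=M-2(\sigma(x)-\sigma(y))$.

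We have $c(x)\ge1$. Indeed, if the queue is nonempty then $c(x)\ge b(x)\ge 1$. Otherwise the reserve is nonempty, so there was no reset at $x$ and $c(x)>b(x)=0$. Therefore
$$\sigma(x)-\sigma(y)<M/2. \tag{3}$$
The $M$ arms queued at tick $y$ remain in the pool through tick $x$ unless they are deleted, and each such deletion serves the stage. By (3), it follows that $m>M/2$.

Next we claim that
$$\sigma(y)-\sigma(e)<2^{k+1}M. \tag{4}$$
Suppose not, so that $e<y$. The reserve is empty at tick $y$, and an arm never returns from the reserve to the same queue. Hence our arm is in the queue at every tick from $e$ to $y$.

For $h=1,\dots,k+1$, choose a tick $y_h\in[e,y]$ with $\sigma(y)-\sigma(y_h)=2^hM$. Since $c(y)=M$, equation (2) gives
$$b(y_h)\le M+2^{h+1}M\le5\cdot2^{h-1}M.$$
Each service takes five arms from the front, and arms join only at the back. So our arm is retested in one of the services with index in
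$$\big(\sigma(y)-2^hM,\ \sigma(y)-2^{h-1}M\big].$$
These $k+1$ intervals are disjoint, which contradicts the bound of $k$ retests and proves (4).

Adding (3) and (4) gives $\sigma(x)-\sigma(e)<\frac52\cdot2^kM<5\cdot2^km$. By step 1, the stage is served at least once in any $2^{j+1}$ consecutive ticks. Thus $\lfloor (x-e)/2^{j+1}\rfloor<5\cdot 2^km$, which implies the lemma. □

We now follow an arm back through the earlier stages to its insertion.

**Lemma 3.3.** *Suppose that at tick $x$ the pools of $(\lambda,0),\dots,(\lambda,j-1)$ are empty and the pool of $(\lambda,j)$ has $m$ arms. If one of them was inserted during tick $e_0$ and has had $k$ retests in total, then*
$$x-e_0+1\le 2^{\,6(j+1)^2+k}\,m .$$

*Proof.* For $0\le h\le j$, let $e_h$ be the tick during which the arm entered $(\lambda,h)$, and let $k_h$ be its number of retests there. Arms enter stages only after step 2, so $e_0<\dots<e_j\le x$. Put $s_h=x-e_h+1$ and $s_{j+1}=0$. We claim that
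$$s_h-s_{h+1}\le10\cdot2^{h+k_h}(m+6s_{h+1})\qquad(0\le h\le j). \tag{5}$$

For $h=j$ this is Lemma 3.2. For $h<j$, consider the pool of $(\lambda,h)$ at tick $e_{h+1}-1$, which contains our arm. Exactly $s_{h+1}$ further ticks occur up to $x$. Since the first $j$ pools are empty at tick $x$, each member of that pool has one of three fates:

- It is deleted during these ticks. This accounts for at most $s_{h+1}$ arms.
- It is in the pool of $(\lambda,j)$ at tick $x$. This accounts for at most $m$ arms.
- It moves beyond $(\lambda,j)$, which requires a retest in that stage during these ticks. This accounts for at most $5s_{h+1}$ arms.

The pool therefore had at most $m+6s_{h+1}$ arms, and Lemma 3.2 at tick $e_{h+1}-1$ gives (5).

By (5), $s_h+m\le2^{6+h+k_h}(s_{h+1}+m)$. Multiplying over $h$ and using $\sum_{h=0}^j(6+h)\le6(j+1)^2$ proves the lemma. □

The next lemma takes the place of the union bound over arms.

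**Lemma 3.4.** *Fix an update $u$, a stage $(\lambda,j)$ and a number $d\ge1$. Call arm $i$ poor if $z_i\le\lambda-j-d$. The probability that the leader $a_u$ is drawn from this stage and is poor is at most $14e^{-5(j+d)^2}$.*

*Proof.* Draw in advance, independently for each arm $i$, its entry test, its offset $J_i$ and an infinite sequence of retests. Let $\tau_i$ be the number of indices $k\ge1$ for which the average of its first $k$ retests is at least $z_i+1$. Then $\tau_i$ is independent of $(\ell_i,J_i)$. By (1), $\Pr[\tau_i\ge k]\le\sum_{k'\ge k}e^{-18k'}$ for $k\ge1$, so
$$\Pr[\tau_i\ge k]\le4^{-k}\qquad(k\ge0). \tag{6}$$

Let $I$ be the set of arms, inserted by update $u$, whose insertion causes a tick of level $\lambda$. These are the arms with $\lambda\in\{\ell_i,\ell_i+J_i\}$. The sequence is oblivious and membership is decided by each arm's own variables, so the arms remain independent given $I$.

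Consider a poor arm inserted by update $u$, and put $d_i=\lambda-z_i\ge j+d\ge1$. With probability at least $1/2$ its entry test is at distance less than $1$ from $z_i$, and then $1\le\lambda-\ell_i<d_i+2$. Hence $\Pr[i\in I]\ge2^{-d_i-3}$. Together with (1), this gives
$$\Pr[\ell_i=\lambda\mid i\in I]\le2^{d_i+3}e^{-18d_i^2}\le e^{-15(j+d)^2}. \tag{7}$$

Condition on $I$, and list its arms as $i_1,i_2,\dots$ from the most recently inserted backwards. Put $G=2^{7(j+1)^2}\le e^{5(j+d)^2}$. For $M\ge1$ define
$$W(M)=\#\big\{s:\ i_s\text{ is poor},\ \ \ell_{i_s}=\lambda,\ \ s\le G\,2^{\tau_{i_s}}M\big\}.$$

Suppose the leader is drawn from $(\lambda,j)$, and that this pool has $m$ arms. The earlier stages of level $\lambda$ have larger values, so they are empty and Lemma 3.3 applies. Let $i_s$ be a poor member of the pool. It has failed at most $j+1$ retests, at most one in each stage. Whenever it passed, its average was at least $\lambda-j\ge z_{i_s}+1$. It has therefore had at most $\tau_{i_s}+j+1$ retests. Counting its own insertion, at least $s$ ticks of level $\lambda$ have occurred since it arrived. Lemma 3.3 now gives $s\le G2^{\tau_{i_s}}m$.

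Since $W$ is nondecreasing, the fraction of poor arms in the pool is at most
$$\frac{W(m)}m\le2\sup_{M\in\{1,2,4,\dots\}}\frac{W(M)}M. \tag{8}$$

It remains to bound the expectation of the right side. Let $\beta=e^{-10(j+d)^2}$. By (6) and (7),
$$\mathbf E[W(M)]\le\sum_{k\ge0}G2^kM\cdot4^{-k}e^{-15(j+d)^2}\le2\beta M.$$
As $W(M)$ is a sum of independent indicators, its variance is also at most $2\beta M$. With $M$ ranging over powers of two,
$$\mathbf E\Big[\sup_M\frac{W(M)}M\Big]\le2\beta+\sum_M\frac{\mathbf E\,|W(M)-\mathbf EW(M)|}{M}\le 2\beta+\sum_M\sqrt{\frac{2\beta}M}\le7\sqrt\beta .$$
This holds for every $I$, and the lemma follows from (8). □

*Proof of Theorem 3.1.* An insertion uses one entry test and two services, and a deletion uses at most two services. Each update thus takes at most $11$ tests, which is at most $T$ pulls.

Let $d=\varepsilon\sqrt t/9$. Since $t\ge T/22$, we have $4d^2\ge T\varepsilon^2/450$, so it suffices to prove the bound $60e^{-4d^2}$. This exceeds $1$ when $d<1$, so assume $d\ge1$.

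Fix a best live arm after update $u$. It is not random, because the sequence is oblivious. Let $z^\star$ be its expected test value, and let $V$ be the value of the stage from which the leader is drawn.

By (1), except with probability $3e^{-18d^2}$, the entry test of this arm and all running averages of its retests exceed $z^\star-d$. In that case it starts in a stage of value greater than $z^\star-d-1$, and it can fail only in stages of value greater than $z^\star-d$. Each demotion lowers its value by one, so
$$V>z^\star-d-1. \tag{9}$$

Next we bound the probability that (9) holds and $z_{a_u}\le V-d$. For an integer $v$ put $d_v=\max\{d,\,v-z^\star\}$. Since $z_{a_u}\le z^\star$, the conditions $V=v$ and $z_{a_u}\le v-d$ imply $z_{a_u}\le v-d_v$. Applying Lemma 3.4 to the stages $(v+j,j)$ bounds the probability by
$$\sum_{v>z^\star-d-1}\ \sum_{j\ge0}14e^{-5(j+d_v)^2}\le15\sum_{v>z^\star-d-1}e^{-5d_v^2}\le15(2d+4)e^{-5d^2}\le34e^{-4d^2}.$$
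Here at most $2d+2$ of the integers $v$ are at most $z^\star+d$, and the others contribute at most $2e^{-5d^2}$ to the sum over $v$.

Outside these two events, whose total probability is below $60e^{-4d^2}$, we have $z_{a_u}>z^\star-2d-1\ge z^\star-3d$. This says that $p^\star_u-p_{a_u}<9d/\sqrt t=\varepsilon$. □

## 4. Fixed Confidence Setting

Theorem 3.1 charges the same amount to every update. One might hope to charge each arm only according to its own gap. On a fixed set of arms, Exponential-Gap Elimination does this: with probability $1-\delta$ it finds the best arm within
$$O\left(\sum_i\frac1{\Delta_i^2}\log\Big(\frac1\delta\log\frac2{\Delta_i}\Big)\right) \tag{10}$$
pulls (Karnin et al., 2013, Theorem 3.1). Under updates this guarantee is impossible, even though $\Delta_i$ is the smallest gap that arm $i$ ever has.

**Theorem 4.1.** *There is a constant $c>0$ with the following property. For every $\frac1{16}$-correct player and all large $n$, there is an oblivious sequence with $\Theta(n)$ Bernoulli arms for which both $H$ and the sum in (10), with $\delta=\frac1{16}$, are $\Theta(n)$, but the player needs more than $cn\log n$ pulls with probability at least $1/2$.*

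The idea is to hide many future winners among poor arms. Overlooking a winner leaves the player facing a tie, which a correct player cannot abandon.

*Proof.* Let $K=\lfloor n^{1/4}\rfloor$, $\gamma=1/(8K)$ and $q_k=\frac34-2(k-1)\gamma$ for $1\le k\le K+1$, so that $q_k\in[\frac12,\frac34]$. The sequence is as follows.

1. Insert an arm of mean $1$.
2. Insert $n$ arms in uniformly random order. They are $g_1,\dots,g_{K+1}$, with means $q_1,\dots,q_{K+1}$, and $n-K-1$ arms of mean $1/4$.
3. Delete the arm of mean $1$.
4. For $k=1,\dots,K$, insert a pair of arms of mean $q_k-\gamma$, delete both, and delete $g_k$.

The best live arm is always unique. The arms $g_k$ and the pairs have gaps at least $\gamma$, and all other gaps are at least $1/4$. Both sums in the theorem are therefore $\Omega(n)$ and $O(n+K^3\log K)=O(n)$.

Let $L=\lfloor\frac12\log_3K\rfloor$ and $A=\lfloor(n-K)L/16\rfloor$. Let $F$ be the event that the player completes the sequence within $A$ pulls. We show that $\Pr[F]\le1/2$ on average over the order, and hence for some fixed order.

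Generate each reward of $g_k$ as a mixture: with probability $1/3$ it is Bernoulli$(1/4)$, and otherwise it is Bernoulli$(\frac32q_k-\frac18)$. For $k\le K$, let $D_k$ be the event that the first $L$ rewards of $g_k$ all come from the first component. These events are independent of each other and of the order, and each has probability $w=3^{-L}\ge K^{-1/2}$.

Define *variant $k$* by changing the mean of $g_k$ to $1/4$ and ending the sequence once the $k$th pair has been inserted. Given $D_k$, the original run can be coupled with a run on variant $k$ so that they agree until the variant ends or $g_k$ is pulled for the $(L+1)$st time. We need two facts about the variant.

First, the player completes it within $A$ pulls with probability at most $1/8$. To see this, raise the mean of either arm of the last pair by $\zeta>0$. The best live arm is then always unique, so the player finishes within $A$ pulls and names something other than the raised arm with probability at most $1/16$. This probability is continuous in $\zeta$, since it involves at most $A$ pulls. Let $\zeta\to0$ and add the bounds for the two arms.

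Second, $g_k$ is exchangeable with the other arms of mean $1/4$, none of which is deleted. There are $n-K$ such arms including $g_k$. By Markov's inequality, $g_k$ receives more than $L$ of the first $A$ pulls with probability at most $A/((n-K)L)\le1/16$.

It follows that $\Pr[F\mid D_k]\le3/16$. With $Y=\sum_{k\le K}\mathbf 1_{D_k}$, Chebyshev's inequality gives
$$\Pr[F]\le\Pr[Y<Kw/2]+\frac{\mathbf E[Y\mathbf 1_F]}{Kw/2}\le\frac4{\sqrt K}+\frac38,$$
which is at most $1/2$ for large $n$. □

A standard confidence-interval strategy matches this bound. Start each arm with the interval $[0,1]$. The $r$th refinement of the $i$th inserted arm uses $O(4^r\log(ir/\delta))$ fresh pulls to produce an interval of width $2^{-r}$, which fails with probability at most $\delta/(4i^2r^2)$. While no live interval lies strictly above all the others, take the two with the largest upper ends and refine the wider one.

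With probability at least $1-\delta$ all intervals are valid, and then every leader is correct. Moreover, if the wider of the two intervals has width $\omega$, both arms have means at least $p_u^\star-2\omega$, so both have gaps at most $2\omega$. Arm $i$ is thus refined only while its width is at least $\Delta_i/2$. The total cost is (10) with $\delta/n$ in place of $\delta$.

## 5. Reactive Deletions

Theorem 3.1 also requires obliviousness. It fails under the simplest reactive rule, in which the recommended arm is used up.

**Theorem 5.1.** *Let $n$ be a sufficiently large multiple of $4$ and let $\varepsilon\le1/4$. Suppose $n$ Bernoulli arms are inserted, and each of the next $3n/4$ updates deletes the current leader. If a player with $T$ pulls per update has $\Pr[p_u^\star-p_{a_u}\ge\varepsilon]\le1/16$ for all $u$ and all means, then $T=\Omega(\varepsilon^{-2}\log n)$.*

*Proof.* Make each arm independently *good*, with mean $\frac12+\varepsilon$, or *bad*, with mean $\frac12-\varepsilon$, with equal probabilities. Let $Z$ be the set of $n/4$ arms left at the end.

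With probability $1-o(1)$ there are at most $5n/8$ good arms. If in addition $Z$ contains a good arm, then at least $n/8$ of the deleted leaders were bad while a good arm was live. The expected number of such mistakes is at most $3n/64$. By Markov's inequality,
$$\Pr[Z\text{ contains no good arm}]\ge5/8-o(1). \tag{11}$$

Let $N_i$ be the number of pulls of arm $i$, and let $\Lambda_i$ be the likelihood ratio of its rewards, good against bad. Let $\kappa\le22\varepsilon^2$ be the KL divergence between the two reward laws. If $i$ is bad, then $\ln(1/\Lambda_i)$ has conditional expectation $\kappa\,\mathbf E[N_i\mid i\text{ bad}]$ by Wald's identity, and $\Lambda_i$ has conditional expectation $1$. If $i$ is good, then $1/\Lambda_i$ has conditional expectation $1$. Using $(\ln y)^+\le y$ in both cases, we obtain
$$\mathbf E\big[(\ln(1/\Lambda_i))^+\big]\le\kappa\,\mathbf E[N_i]+1.$$
Since $\sum_iN_i\le2nT$, the expected number of arms with $\Lambda_i<n^{-1/2}$ is at most $2n(2\kappa T+1)/\ln n$. This number exceeds $n/8$ with probability at most $16(2\kappa T+1)/\ln n$.

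Otherwise at least $n/8$ arms of $Z$ have $\Lambda_i\ge n^{-1/2}$. The deletions are functions of the player's history, so given that history the arms are independent, and $i$ is bad with probability $1/(1+\Lambda_i)$. All of $Z$ is then bad with probability at most $(1+n^{-1/2})^{-n/8}=o(1)$.

Comparing with (11) gives $16(2\kappa T+1)/\ln n\ge5/8-o(1)$, which proves the theorem. □

Estimating each arm on arrival, with failure probability $1/(16n)$, matches this bound.

## 6. Summary and Discussion

We asked whether exploration without a union bound survives the arrival and departure of arms. For oblivious updates and a fixed budget it does: each update costs no more, up to a constant, than a comparison of two arms. For gap-dependent identification at fixed confidence, the logarithmic factor removed by Karnin et al. (2013) is necessary again, as it is when recommendations cause deletions.

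Our guarantee concerns each update separately. Correctness at $U$ specified updates together follows on replacing $\delta$ by $\delta/U$. We have not optimized the constants or evaluated the algorithm empirically.

The proof of Theorem 4.1 depends on the player not knowing which arm will be deleted next. In some applications every item arrives with its expiry date. We leave open whether that information is enough to restore the bound (10).

## References

Aronow, P. M., Kallus, N., and Lopatto, P. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529, 2026.

Assadi, S. and Wang, C. Exploration with limited memory: Streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits. In *STOC*, 2020.

Chakrabarti, D., Kumar, R., Radlinski, F., and Upfal, E. Mortal multi-armed bandits. In *NIPS*, 2008.

Chen, L., Li, J., and Qiao, M. Towards instance optimal bounds for best arm identification. In *COLT*, 2017.

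Even-Dar, E., Mannor, S., and Mansour, Y. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7:1079–1105, 2006.

Jin, T., Huang, K., Tang, J., and Xiao, X. Optimal streaming algorithms for multi-armed bandits. In *ICML*, 2021.

Karnin, Z., Koren, T., and Somekh, O. Almost optimal exploration in multi-armed bandits. In *ICML*, 2013.

Kleinberg, R., Niculescu-Mizil, A., and Sharma, Y. Regret bounds for sleeping experts and bandits. *Machine Learning*, 80:245–272, 2010.

Li, Z., Fan, W., and Hong, L. J. The (surprising) sample optimality of greedy procedures for large-scale ranking and selection. *Management Science*, 2025.

Mannor, S. and Tsitsiklis, J. N. The sample complexity of exploration in the multi-armed bandit problem. *JMLR*, 5:623–648, 2004.

Overmars, M. H. *The Design of Dynamic Data Structures*. Springer, 1983.

Scarlett, J., Bogunovic, I., and Cevher, V. Overlapping multi-bandit best arm identification. In *ISIT*, pp. 2544–2548, 2019.

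Simchowitz, M., Jamieson, K., and Recht, B. The simulator: Understanding adaptive sampling in the moderate-confidence regime. In *COLT*, 2017.

Yao, J., Zhao, J., and Zhou, X. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703, 2026.

Zhao, Y., Stephens, C., Szepesvári, C., and Jun, K.-S. Revisiting simple regret: Fast rates for returning a good arm. In *ICML*, 2023.
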